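# The Optimal Rate of Cyclic Methods with Prescribed Coefficients for Finite Families of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider methods that evaluate $N\ge2$ nonexpansive mappings in a fixed cyclic order, $n$ times each, and combine the values with real coefficients prescribed in advance. For a starting point within distance $1$ of a common fixed point, we prove that the optimal worst-case value of the largest residual has order $\min\{1,n^{-1/2}+n^{-1}\ln N\}$. For metric projections it has order $\min\{1,n^{-1}\ln N\}$. The first rate is attained by a strongly convergent viscosity method that also solves a generalized equilibrium problem. For large $N$, prescribed convex combinations cannot do better than order $\min\{1,n^{-1/2}\ln N\}$. Inprasit's $S$-mapping scheme cannot do better than order $\min\{1,N^{1/6}n^{-1/2}\}$ with any prescribed sequence of weights.

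**Keywords:** Common fixed point; Viscosity approximation; $S$-mapping; Generalized equilibrium problem; Lower bound.

**Mathematics Subject Classification:** 47H09; 47J25; 90C60.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. A mapping $A:C\to H$ is $\mu$-inverse strongly monotone, with $\mu>0$, if $\langle x-y,Ax-Ay\rangle\ge\mu\|Ax-Ay\|^2$ on $C$. For $B:C\times C\to\mathbb R$, the generalized equilibrium problem has solution set
$$EP=\{z\in C:B(z,y)+\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
Given nonexpansive $T_1,\dots,T_N:C\to C$, put
$$\Omega=EP\cap\bigcap_{j=1}^NF(T_j),\qquad \rho(x)=\max_{1\le j\le N}\|x-T_jx\|.$$

In 1999, Atsushiba and Takahashi [1] combined such a family into a single $W$-mapping. In 2009, Kangtunyakarn and Suantai [7] added further weights and obtained the $S$-mapping
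$$U_{n,0}=I,\qquad U_{n,j}=a_{n,j}T_jU_{n,j-1}+b_{n,j}U_{n,j-1}+c_{n,j}I,\qquad S_n=U_{n,N},$$
where each triple of weights is nonnegative with sum $1$. In 2010, Inprasit [6] studied the scheme
$$\begin{cases}B(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)S_nz_n,\end{cases}\tag{1.1}$$
with a contraction $f$. Under conditions on the parameters, the main theorem of [6] gives strong convergence to the point $z=P_\Omega f(z)$. It gives no rate.

For one mapping, Sabach and Shtern [14] and Lieder [10] obtained residuals of order $1/n$, which is optimal by Park and Ryu [13]. Rates for finite families appear in [9, 15]. The usual inequalities that recover individual squared residuals from a product or an average lose a factor of order at least $N$; see [2, Lemma 8]. They lead to $\rho=O(\sqrt{N/n})$. For projections, Nesterov's acceleration [11] applied to the sum of squared distances gives $O(\sqrt N/n)$. We know of no better published bounds on $\rho$ for general cyclic methods with prescribed coefficients.

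In this paper we determine how much can be gained by adding still more weights to (1.1). We allow all real coefficients and unlimited memory, keeping only the cyclic order and the requirement that the coefficients be prescribed. The optimal order after $n$ passes, from distance $1$, is then
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{\ln N}n\Big\}.$$
In particular, the dependence on $N$ disappears once $n\ge\ln^2N$. We also prove that negative coefficients are necessary for this, and that (1.1) misses the optimum by a factor of order at least $N^{1/6}$ when $N$ is large and $n\ge N^{1/3}$.

Our method uses a weighted form of the graph splitting of Bredies, Chenchene and Naldi [4]; see also [3]. What we add is the choice of graph and anchor, and the resulting estimate. Dyadic chaining and the kernel $1/(z-t)$ come from the Rademacher–Menshov theory of orthogonal series [8]. A related logarithm occurs in the linear SOR estimates of Oswald and Zhou [12]. Our main lower bound handles coefficients of arbitrary sign and size by applying the maximum principle to complexified angles between lines.

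## 2 Preliminaries

We assume that $B$ satisfies the usual conditions:

- (A1) $B(x,x)=0$;
- (A2) $B(x,y)+B(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}B(tz+(1-t)x,y)\le B(x,y)$;
- (A4) $B(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [5]. *For $\lambda>0$ and $x\in H$ there is a unique $z=J_\lambda x\in C$ with $B(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_\lambda$ is nonexpansive.*

Fix $\lambda\in(0,2\mu]$. Then $I-\lambda A$ is nonexpansive. Hence $T_0=J_\lambda(I-\lambda A):C\to C$ is nonexpansive, and $F(T_0)=EP$.

**Lemma 2.2.** *Let $V$ be a nonexpansive self-mapping of a Hilbert space with a fixed point $p$. Let $g$ be a $(1-\tau)$-Lipschitz self-mapping, $0<\tau\le1$. Put*
$$\zeta^{n+1}=\alpha_ng(\zeta^n)+(1-\alpha_n)V\zeta^n,\qquad\alpha_n=\frac2{\tau n+2},$$
*and $r=\max\{\|\zeta^1-p\|,\|g(p)-p\|/\tau\}$. Then $\zeta^n$ converges strongly to the point $\zeta=P_{F(V)}g(\zeta)$, and*
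$$\|\zeta^n-p\|\le r,\qquad\|\zeta^n-V\zeta^n\|\le\frac{10r}{\tau n}.$$

*Proof.* The convergence is Xu's theorem [16], whose hypotheses are $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

For the rate we follow [14]. Both $g$ and $V$ preserve the ball of radius $r$ about $p$. With $e_n=\|\zeta^{n+1}-\zeta^n\|$ and $s=n+2/\tau$,
$$e_{n+1}\le(1-\tau\alpha_{n+1})e_n+2r(\alpha_n-\alpha_{n+1})=\frac{s-1}{s+1}e_n+\frac{4r}{\tau s(s+1)}.$$
Since $e_1\le2r\le3r\alpha_1$, induction gives $e_n\le3r\alpha_n$. Thus $\|\zeta^n-V\zeta^n\|\le e_n+2r\alpha_n\le5r\alpha_n$. $\square$

**Definition 2.3.** A *cyclic method with $n$ passes* starts from $x_1$ and evaluates $T_1,\dots,T_N$ in this order, $n$ times. Each argument, and the final output, is an affine combination of $x_1$ and all previously obtained values. The coefficients may depend on $N$, $n$ and the step, but not on the mappings or on $x_1$. The method is *convex* if all coefficients are nonnegative.

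The *error* of a method is the supremum of $\rho$ at its output. The supremum runs over all $H$, all $x_1$, and all nonexpansive $T_j:H\to H$ having a common fixed point within distance $1$ of $x_1$. Let $E_{N,n}$ be the infimum of the errors of all cyclic methods with $n$ passes. Define $E^P_{N,n}$ in the same way, with every $T_j$ a metric projection.

For $C=H$, $B=0$, $A=0$, $f\equiv x_1$ and $\alpha_n+\beta_n\le1$, scheme (1.1) is a convex cyclic method.

**Lemma 2.4.** *Let $N\ge36$ and let $\Psi$ be entire on $\mathbb C^{N-1}$. There are $a,b\in\mathbb R^{N-1}$ with*
$$|\Psi(a+\mathrm ib)|\ge|\Psi(0)|,\qquad\|a\|_\infty\le1,\qquad\|b\|_1\le1+\pi,$$
*and an interval of indices on which the $a_t$ have one sign and satisfy $|\sum a_t|\ge\frac12\ln N$.*

*Proof.* The function
$$h(z)=\Psi\Big(\frac1{z-1},\dots,\frac1{z-(N-1)}\Big)$$
is holomorphic on the Riemann sphere minus $\{1,\dots,N-1\}$, and $h(\infty)=\Psi(0)$. Apply the maximum principle to the exterior of the rectangle $[0,N]\times[-1,1]$. It gives a boundary point $z=x+\mathrm iy$ with $|h(z)|\ge|\Psi(0)|$. Write $1/(z-t)=a_t+\mathrm ib_t$. Since $|z-t|\ge1$, we have $|a_t|\le1$.

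On a horizontal side, $\|b\|_1\le\sum_{t\in\mathbb Z}(1+(x-t)^2)^{-1}\le1+\pi$. On a vertical side, $\|b\|_1\le\sum_{t\ge1}t^{-2}<2$.

Suppose $x\le N/2$; the other case is symmetric. For $t\ge t_0=\lceil x+1\rceil$,
$$-a_t\ge\frac{t-x}{(t-x)^2+1}\ge\frac1{t-x+1}.$$
Therefore
$$-\sum_{t=t_0}^{N-1}a_t\ge\ln\frac{N-x+1}{t_0-x+1}\ge\ln\frac N6\ge\frac12\ln N.\qquad\square$$

We next construct the mapping that will replace $S_n$. Let $N\ge2$ and $L=\lceil\log_2N\rceil$. For $0\le l\le L$, let $\Gamma_l$ be the path that visits $0,2^l,2\cdot2^l,\dots$ while these numbers are below $N$, and then ends at $N$. Give each edge of $\Gamma_0$ and $\Gamma_L$ weight $1$, and each edge of the other paths weight $1/L$. Let $w_{ij}=w_{ji}$ be the total weight of the edge $\{i,j\}$, and put $D_j=\sum_iw_{ij}$. Then $D_j\ge2$ for $0\le j\le N$.

Let $\mathcal H$ be the Hilbert space of tuples $\zeta=(\zeta_0,\dots,\zeta_N)\in H^{N+1}$ modulo constant tuples, with
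$$\|\zeta\|^2=\sum_{i<j}w_{ij}\|\zeta_i-\zeta_j\|^2=\sum_j\langle(Z\zeta)_j,\zeta_j\rangle,\qquad(Z\zeta)_j=\sum_iw_{ij}(\zeta_j-\zeta_i).$$
The sum of the weights assigned to the $L+1$ paths is $\Phi=2+(L-1)/L<3$. Consider the equations
$$(Z\varphi)_j=\sum_{i<j}w_{ij}-\sum_{i>j}w_{ij},\qquad0\le j\le N.\tag{2.1}$$
The right side is $-\Phi$ at $j=0$, $\Phi$ at $j=N$, and $0$ elsewhere. The graph is connected, so there is a solution $\varphi\in\mathbb R^{N+1}$. Put $\sigma^2=\sum_{i<j}w_{ij}(\varphi_i-\varphi_j)^2$. Since $w_{0N}\ge1$, we have $\sigma^2=\Phi(\varphi_N-\varphi_0)\le\Phi\sigma$. Hence
$$0<\sigma\le3.\tag{2.2}$$
Define $\iota:H\to\mathcal H$ by $\iota x=(\varphi_jx)_j$, so that $\|\iota x\|=\sigma\|x\|$. The mapping
$$\iota^+\zeta=\sigma^{-2}\iota^*\zeta=\frac{\zeta_N-\zeta_0}{\varphi_N-\varphi_0}$$
has norm $1/\sigma$ and satisfies $\iota^+\iota=I$.

**Definition 2.5.** Let $Q_0,\dots,Q_N:H\to H$ be nonexpansive. Starting from $\zeta$, perform the following for $j=0,\dots,N$ in turn, always using the current entries:
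$$\bar\zeta_j=\frac1{D_j}\sum_iw_{ij}\zeta_i,\qquad y_j=\bar\zeta_j-\zeta_j,\qquad\zeta_j\leftarrow\bar\zeta_j+Q_jy_j.$$
Call the result $V\zeta$, and put $u_j=u_j(\zeta)=\frac12(y_j+Q_jy_j)$.

The updates commute with adding a constant tuple, so $V$, $y_j$ and $u_j$ are well defined and continuous on $\mathcal H$. Step $j$ adds $2u_j$ to $\zeta_j$. Thus, in terms of the initial tuple $\zeta$,
$$V\zeta-\zeta=2(u_j)_j,\qquad D_jy_j=2\sum_{i<j}w_{ij}u_i-(Z\zeta)_j.\tag{2.3}$$

**Lemma 2.6.** *The mapping $V$ is nonexpansive, and*
$$\|u_j-u_0\|\le\tfrac L2\|\zeta-V\zeta\|,\qquad0\le j\le N.\tag{2.4}$$
*If $Q_jp=p$ for all $j$, then $V\iota p=\iota p$, $u_j(\iota p)=p$, and*
$$\|\zeta-\iota p\|^2-\|V\zeta-\iota p\|^2=\sum_jD_j\big(\|y_j-p\|^2-\|Q_jy_j-p\|^2\big).\tag{2.5}$$

*Proof.* The squared norm of a tuple equals $D_j\|\zeta_j-\bar\zeta_j\|^2$ plus terms not involving $\zeta_j$. So step $j$ decreases the squared distance between two tuples by exactly
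$$D_j\big(\|y_j-y_j'\|^2-\|Q_jy_j-Q_jy_j'\|^2\big)\ge0.$$
This proves nonexpansiveness. For the tuple $\iota p$, equations (2.1) and (2.3) give $y_j'=u_j'=p$ by induction on $j$. Hence $V\iota p=\iota p$ in $\mathcal H$, and summing the decreases gives (2.5).

If $j<2^L$, the binary expansion of $j$ gives a route from $0$ to $j$ with at most one edge from each of $\Gamma_{L-1},\dots,\Gamma_0$. If $j=2^L$, use the edge $\Gamma_L$. The Cauchy–Schwarz inequality yields
$$\|u_j-u_0\|^2\le(1+L(L-1))\|(u_i)_i\|^2\le L^2\|(u_i)_i\|^2,$$
and (2.3) gives (2.4). $\square$

## 3 Main Results

**Theorem 3.1.** *For all $N\ge2$ and $n\ge1$,*
$$E_{N,n}\ge E^P_{N,n}\ge\frac1{4\pi}\min\Big\{1,\frac{\ln N}{96n}\Big\},\qquad E_{N,n}\ge\frac1{2\sqrt{n+2}}.$$
*Projections onto lines in the plane suffice for the first bound.*

*Proof.* Fix a cyclic method with $n$ passes. For $d\in\mathbb R^{N-1}$ put $\theta_1=0$ and $\theta_j=d_1+\dots+d_{j-1}$. Let $T_j$ be the projection onto the line through the origin of $\mathbb R^2$ with angle $\theta_j$, and let $x_1=(1,0)$. By linearity, the output is
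$$X(d)=\sum_\omega\nu_\omega T_{j_r}\cdots T_{j_1}x_1.\tag{3.1}$$
Here $\omega=(j_1,\dots,j_r)$ runs over the subsequences, possibly empty, of the list $1,\dots,N$ repeated $n$ times. The real numbers $\nu_\omega$ depend only on the method and have sum $1$. In particular, $X(0)=x_1$.

*Step 1: the degree of $X$.* Fix $t$. If $j\le t$, then $T_j$ does not depend on $d_t$. If $j>t$, then $T_j=O(d_t)T_j'O(-d_t)$, where $O(s)$ is rotation by $s$ and $T_j'$ does not depend on $d_t$. In each $\omega$ the indices exceeding $t$ form at most $n$ runs, and the rotations inside a run cancel. Hence $X$ is a trigonometric polynomial of degree at most $2n$ in each variable.

*Step 2: two configurations with large output.* Let $K=\max\|X\|\ge1$ be attained at $d^*$. Put $\delta=1/(24n)$ and
$$\Psi(a)=K^{-2}\langle X(d^*+\delta a),X(d^*)\rangle.$$
Then $\Psi(0)=1$, $|\Psi|\le1$ on $\mathbb R^{N-1}$, and $\Psi$ extends to an entire function. Bernstein's inequality states that $\|P'\|_\infty\le k\|P\|_\infty$ for a trigonometric polynomial $P$ of degree $k$. So every partial derivative of $\Psi$ of order $r$ is bounded by $12^{-r}$ on $\mathbb R^{N-1}$. Taylor's series gives
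$$|\Psi(a+\mathrm ib)-\Psi(a)|\le e^{\|b\|_1/12}-1\qquad(a,b\in\mathbb R^{N-1}).$$

If $N\ge36$, take $a,b$ from Lemma 2.4. Since $e^{(1+\pi)/12}<3/2$, we get $|\Psi(a)|\ge1/2$. If $N<36$, take $a=(1,0,\dots,0)$. Then $\Psi(a)\ge11/12$ and $a_1\ge\frac14\ln N$. In both cases
$$\|X(d^*)\|\ge1,\qquad\|X(d^*+\delta a)\|\ge K|\Psi(a)|\ge\tfrac12.$$
Moreover, on some interval $i\le t<j$ the $a_t$ have one sign and $|\sum a_t|\ge\frac14\ln N$.

*Step 3: one configuration has a large angle.* Since $|\delta a_t|\le1/24$, we can shorten the interval if necessary so that $s=\delta\sum_{i\le t<j}a_t$ satisfies
$$\min\Big\{1,\frac{\ln N}{96n}\Big\}\le|s|\le\frac\pi2.$$
The values of $\theta_j-\theta_i$ in the two configurations differ by $s$. As $|\sin s|\le|\sin\psi|+|\sin(\psi+s)|$ for every $\psi$, one configuration has
$$|\sin(\theta_j-\theta_i)|\ge\tfrac12|\sin s|\ge|s|/\pi.$$
The distances from any $x$ to these two lines add up to at least $\|x\|\,|\sin(\theta_j-\theta_i)|$. The output in this configuration therefore has $\rho\ge|s|/(4\pi)$. This proves the first bound.

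The second bound is a standard chain argument of the kind used in [11, 13]. In $\mathbb R^{n+2}$ let $x_1=0$ and $c=(n+2)^{-1/2}$. Let $T_1$ be the projection onto $\{x:x^{(1)}=c\}$, let $T_2$ be the cyclic right shift, and let $T_j=I$ for $j>2$. The common fixed point $(c,\dots,c)$ has norm $1$. After $k\le n$ passes, all computed points are supported on the first $k+1$ coordinates. So the output $x$ has $x^{(n+2)}=0$, and
$$\|x-T_1x\|+\|x-T_2x\|\ge|x^{(1)}-c|+|x^{(1)}|\ge c.\qquad\square$$

The next theorem attains these bounds in the full setting of [6].

**Theorem 3.2.** *Let $B$ satisfy (A1)–(A4), let $A$ be $\mu$-inverse strongly monotone, and let $T_1,\dots,T_N:C\to C$ be nonexpansive, with $N\ge2$ and $\Omega\ne\emptyset$. Let $f:H\to H$ be $(1-\tau)$-Lipschitz, $0<\tau\le1$. Form $V$ from $Q_j=\frac12(I+T_jP_C)$, $0\le j\le N$. For $x_1\in H$ and $\alpha_n=2/(\tau n+2)$, define*
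$$\zeta^1=\iota x_1,\qquad\zeta^{n+1}=\alpha_n\,\iota f(\iota^+\zeta^n)+(1-\alpha_n)V\zeta^n,\qquad v_n=P_Cu_0(\zeta^n).\tag{3.2}$$
*Then $v_n$ converges strongly to the point $z=P_\Omega f(z)$. For any $p\in\Omega$, with $R=\max\{\|x_1-p\|,\|f(p)-p\|/\tau\}$,*
$$\max_{0\le j\le N}\|v_n-T_jv_n\|\le R\Big(\frac{19}{\sqrt{\tau n}}+\frac{30\lceil\log_2N\rceil}{\tau n}\Big).\tag{3.3}$$

*Proof.* Write $\hat T_j=T_jP_C$, so that $F(\hat T_j)=F(T_j)$, and put $g_j=y_j-\hat T_jy_j$. By the parallelogram law,
$$\|y_j-p\|^2-\|Q_jy_j-p\|^2\ge\tfrac14\|g_j\|^2.$$
Since $D_j\ge2$, identity (2.5) gives
$$\tfrac12\sum_j\|g_j\|^2\le\|\zeta-\iota p\|^2-\|V\zeta-\iota p\|^2.\tag{3.4}$$

We first show that $F(V)=\iota\Omega$. Lemma 2.6 gives $\iota\Omega\subset F(V)$. If $V\zeta=\zeta$, then all $u_j$ equal one point $u$ by (2.4), and all $g_j$ vanish by (3.4). Thus $y_j=u\in\Omega$ for every $j$. Equations (2.1) and (2.3) now give $Z(\zeta-\iota u)=0$, so $\zeta=\iota u$.

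The mapping $\iota f\iota^+$ is $(1-\tau)$-Lipschitz, and $\iota/\sigma$ is a linear isometry. Lemma 2.2 therefore gives $\zeta^n\to\iota z$ with $z=P_\Omega f(z)$. By continuity, $v_n\to z$.

Next we prove the rate. By Lemma 2.2 and (2.2),
$$\|\zeta^n-\iota p\|\le3R,\qquad\|\zeta^n-V\zeta^n\|\le\frac{30R}{\tau n}.\tag{3.5}$$
At $\zeta=\zeta^n$ the right side of (3.4) is at most $6R\|\zeta^n-V\zeta^n\|$. Hence $\|g_j\|^2\le360R^2/(\tau n)$. The point $u_j$ lies on the segment from $y_j$ to $\hat T_jy_j$, so
$$\|u_j-\hat T_ju_j\|\le\|u_j-\hat T_jy_j\|+\|y_j-u_j\|=\|g_j\|.$$
Finally, since $\hat T_ju_0\in C$,
$$\|v_n-T_jv_n\|\le\|u_0-\hat T_ju_0\|\le\|g_j\|+2\|u_j-u_0\|.$$
Now (2.4) and (3.5) give (3.3). $\square$

**Corollary 3.3.** *For all $N\ge2$ and $n\ge1$, up to absolute constant factors,*
$$E_{N,n}\asymp\min\Big\{1,\frac1{\sqrt n}+\frac{\ln N}n\Big\},\qquad E^P_{N,n}\asymp\min\Big\{1,\frac{\ln N}n\Big\}.$$

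*Proof.* The lower bounds follow from Theorem 3.1. Returning $x_1$ has error at most $2$.

In (3.2) take $C=H$, $T_0=I$, $f\equiv x_1$ and $\tau=1$. Every argument $y_j$, and the output $v_n$, is a prescribed linear combination of $x_1$ and earlier values. Its coefficients sum to $1$, because all these points equal $x_1$ when every $T_j=I$. So (3.2) is a cyclic method, and (3.3) bounds $E_{N,n}$.

If $T_j=P_{C_j}$, use instead $Q_0=I$ and $Q_j=2P_{C_j}-I$. This is again a cyclic method, and (3.5) still holds by Lemmas 2.2 and 2.6. Now $u_j=P_{C_j}y_j\in C_j$, so (2.4) gives $\rho(u_0(\zeta^n))\le15L/n$. $\square$

The last two theorems show that neither convex combinations nor $S$-mappings can reach this rate. In their proofs we identify $\mathbb R^2$ with $\mathbb C$. For $0<\phi\le1$ we use the sector
$$\Sigma=\{re^{\mathrm i\theta}:0\le r\le1,\ 0\le\theta\le\phi\}$$
and the real-linear functionals
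$$\xi(re^{\mathrm i\theta})=r\sin\theta,\qquad\eta(re^{\mathrm i\theta})=r\sin(\phi-\theta).$$
On $\Sigma$ these are the distances to the two bounding lines, and they take values in $[0,\phi]$.

**Theorem 3.4.** *For $N\ge36$, every convex cyclic method with $n$ passes has error at least*
$$\frac15\min\Big\{1,\frac{\ln N}{24\sqrt n}\Big\},$$
*even for projections onto lines in the plane.*

*Proof.* In (3.1) we now have $\nu_\omega\ge0$. With $j_0=1$, define the positive semidefinite quadratic form
$$M(d)=\sum_\omega\nu_\omega\sum_{s=1}^r(\theta_{j_s}-\theta_{j_{s-1}})^2.$$
Counting runs as before shows that $M\le2n$ at each coordinate unit vector. Hence $M(b)\le2n\|b\|_1^2$ for real $b$. Apply Lemma 2.4 to $e^{-M}$. Since $\operatorname{Re}M(a+\mathrm ib)=M(a)-M(b)$, we obtain
$$M(a)\le M(b)\le2n(1+\pi)^2.$$
Also, one of the partial sums $q_j=a_1+\dots+a_{j-1}$ has modulus at least $\frac14\ln N$.

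Put $\phi=\min\{1,\ln N/(24\sqrt n)\}$, and choose $d$ so that $\theta_j=\phi\min\{1,4|q_j|/\ln N\}$. Both $0$ and $\phi$ occur among the angles, and
$$M(d)\le\frac{16\phi^2}{\ln^2N}M(a)\le\frac{32(1+\pi)^2}{576}<1.$$
Each point $T_{j_r}\cdots T_{j_1}x_1$ lies in $\Sigma$ and has norm
$$\prod_s\cos(\theta_{j_s}-\theta_{j_{s-1}})\ge1-\tfrac12\sum_s(\theta_{j_s}-\theta_{j_{s-1}})^2.$$
On $\Sigma$ we have $\xi(y)+\eta(y)\ge|y|\sin\phi$. By linearity,
$$2\rho(X(d))\ge\big(1-\tfrac12M(d)\big)\sin\phi\ge\tfrac12\sin\phi\ge\tfrac25\phi.\qquad\square$$

**Theorem 3.5.** *Let $N\ge512$ and $n\ge1$. Prescribe any $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k\le1$, and any weights for the mappings $S_k$. There are a closed convex $C\subset\mathbb R^2$, nonexpansive $T_j:C\to C$ fixing $0$, and a unit vector $x_1\in C$ such that (1.1), with $B=0$, $A=0$ and $f\equiv x_1$, satisfies*
$$\rho(x_n)\ge\frac1{43}\min\Big\{1,\frac{N^{1/6}}{\sqrt n}\Big\}.$$

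*Proof.* Put $m=\lfloor N^{1/3}\rfloor\ge8$, $\phi=\min\{1,\frac1{10}\sqrt{m/n}\}$, $C=\Sigma$ and $x_1=1$. Then $z_k=x_k$. Let $G^-$, $G^+$ and $G$ preserve the modulus and replace the argument $\theta$ by
$$\theta-\theta/m,\qquad\theta+(\phi-\theta)/m,\qquad\phi,$$
respectively. They do not increase differences of arguments, so they are nonexpansive. The derivative of the sine lies in $[\frac12,1]$ on $[0,1]$, which gives
$$\xi(G^-y)\le\big(1-\tfrac1{2m}\big)\xi(y),\quad\eta(G^+y)\le\big(1-\tfrac1{2m}\big)\eta(y),\quad\xi(G^+y)\le\big(1-\tfrac1m\big)\xi(y)+\tfrac\phi m.\tag{3.6}$$

Split $\{1,\dots,m^3\}$ into $m$ consecutive blocks of length $m^2$, and choose $t$ uniformly at random from this set. Let $T_t=G$. Let $T_j=G^+$ if $j<t$ is in the block of $t$, and let $T_j=G^-$ otherwise. Expectations below are over $t$.

*Step 1: the iterates stay near the real axis.* For fixed $j$ and any random $y\in C$, (3.6) gives
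$$\mathbb E\xi(T_jy)\le\big(1-\tfrac1{2m}\big)\mathbb E\xi(y)+\phi/m^2+\phi/m^3.$$
So the inequality
$$\mathbb E\xi(y)\le3\phi/m\tag{3.7}$$
is preserved by each $T_j$ and by prescribed convex combinations. It therefore holds at every point computed by the scheme.

*Step 2: one pass loses little norm.* Fix $k$ and drop it from the weights. Put $y_1=x_k$ and
$$y_{j+1}=a_jT_jy_j+b_jy_j+c_jy_1,$$
so that $y_{N+1}=S_kx_k$. Write $y_j=r_je^{\mathrm i\theta_j}$, with $\theta_j=0$ if $r_j=0$. Let $\Delta_j$ be the change of argument made by $T_j$, and put $h_j=r_1-r_j\ge0$. Taking the inner product of $y_{j+1}$ with $e^{\mathrm i\theta_j}$ gives
$$h_{j+1}\le(1-c_j)h_j+\tfrac12a_jr_j\Delta_j^2+\tfrac12c_jr_1(\theta_1-\theta_j)^2.$$
Choose $l\in\{0,\dots,N\}$ maximizing $\mathbb Eh_{l+1}$, and call the maximum $h$. With $\gamma_j=\prod_{i=j}^l(1-c_i)$,
$$2h_{l+1}\le\sum_{j\le l}\gamma_{j+1}a_jr_j\Delta_j^2+\sum_{j\le l}\gamma_{j+1}c_jr_1(\theta_1-\theta_j)^2.\tag{3.8}$$
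We estimate the right side in three parts.

(a) We have $\sum_{j\le l}\gamma_{j+1}c_j\le1$ and
$$r_1(\theta_1-\theta_j)^2\le2\phi\xi(y_1)+2\phi\xi(y_j)+h_j.$$
By (3.7), the second sum has expectation at most $12\phi^2/m+h$.

(b) For $j\ne t$ we have $|\Delta_j|\le\phi/m$, so $r_j\Delta_j^2\le\frac{2\phi}m|\xi(T_jy_j-y_j)|$. The numbers $s_j=\gamma_j\xi(y_j-y_1)$ lie in $[-\xi(y_1),\phi-\xi(y_1)]$ and satisfy
$$s_{j+1}-s_j=\gamma_{j+1}a_j\xi(T_jy_j-y_j).$$
By the arrangement of the mappings, $(s_j)$ has at most three monotone pieces. Its total variation is thus at most $3\phi$. The terms $j\ne t$ of the first sum contribute at most $6\phi^2/m$.

(c) Separately on each block, start with $q_j=1$ at its first index and define
$$q_{j+1}=a_j\big(1-\tfrac1{2m}\big)q_j+b_jq_j+c_j.$$
These numbers lie in $[0,1]$ and do not depend on $t$. By (3.6), $\eta(y_t)\le\phi q_t$, and hence $r_t\Delta_t^2\le2\phi\eta(y_t)\le2\phi^2q_t$. Moreover, for $j\le l$,
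$$\gamma_{j+1}(1-q_{j+1})-\gamma_j(1-q_j)=\frac{\gamma_{j+1}a_jq_j}{2m}.$$
So $\sum\gamma_{j+1}a_jq_j\le2m$ over the indices $j\le l$ of any one block. The term $j=t$ therefore has expectation at most $2\phi^2\cdot2m\cdot m/m^3=4\phi^2/m$.

Taking expectations in (3.8) now gives $h\le22\phi^2/m$.

*Step 3: conclusion.* On $C$ we have $|y|\ge\operatorname{Re}y\ge|y|-\phi\xi(y)$. Applying this to (1.1), with (3.7) and Step 2, gives
$$\mathbb E|x_{k+1}|\ge\mathbb E|x_k|-25\phi^2/m.$$
Hence $\mathbb E|x_n|\ge3/4$, and
$$\mathbb E|x_n-T_tx_n|\ge\mathbb E\big(|x_n|\sin\phi-\xi(x_n)\big)\ge\tfrac34\cdot\tfrac56\phi-\tfrac38\phi=\tfrac14\phi.$$
Some value of $t$ therefore has $\rho(x_n)\ge\phi/4$. Since $m\ge\frac89N^{1/3}$, the theorem follows. $\square$

**Corollary 3.6.** *Let $N\ge512$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. The least number of passes with which a cyclic method can guarantee $\rho\le\varepsilon$ from distance $1$ has order $\varepsilon^{-2}+\varepsilon^{-1}\ln N$. Convex cyclic methods need at least order $\varepsilon^{-2}\ln^2N$ passes. Scheme (1.1), with prescribed parameters as in Theorem 3.5, needs at least order $\varepsilon^{-2}N^{1/3}$ passes.*

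*Proof.* Solve the bounds of Corollary 3.3 and Theorems 3.4 and 3.5 for $n$. $\square$

**Remark 3.7.** A pass of (3.2) uses $O(N)$ vector operations, as does a pass of (1.1). However, it stores $N+1$ vectors, and it needs $P_C$ when $C\ne H$.

The logarithmic lower bound requires prescribed coefficients. For projections, Nesterov's minimax method [11, Section 2.3], which solves a quadratic program at each step, gives $O(1/n)$ independently of $N$. We do not know the optimal rate when the coefficients are prescribed but the order of the mappings may change from pass to pass.
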